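# Elementary Asymptotics for Dose-Response Estimation after Nonlinear Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dose-response curve can be estimated by reducing the covariates to a low-dimensional sufficient confounder and then applying inverse probability weighting (IPW), outcome regression (OR) or augmented IPW (AIPW). Choi, Tang and Li (2026) obtained convergence rates for the first two procedures and an asymptotic linear expansion for the third. We give short, self-contained proofs of these theorems. One nonrandom envelope of the kernel dominates the effect of estimating the confounder, and the kernel fits are controlled only at the sample points. The kernel is therefore never differentiated, and no empirical process theory is needed. A single argument covers OR and both IPW estimators, and it removes the quadratic first-stage term and a logarithm from the known rate. The AIPW expansion follows from a moment bound for weighted sums of independent variables.

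## 1 Introduction

The effect of a continuous treatment is usually summarized by its dose-response curve. Estimating this curve involves a conditional density or a regression given the covariates (Hirano and Imbens, 2004; Kennedy et al., 2017), and both are hard to estimate when the covariates are numerous. Choi, Tang and Li (2026), henceforth CTL, first reduce the covariates by generalized sliced inverse regression (GSIR; Lee, Li and Chiaromonte, 2013). Their main results are a rate for the GSIR-IPW and GSIR-OR estimators (their Theorems 4.1, 4.2 and 4.4) and an expansion of the cross-fitted GSIR-AIPW estimators (their Theorems 6.1 and 6.2). We prove all five using first and second moments and one application of Bernstein's inequality.

With observed covariates, the OR estimator is a partial mean (Newey, 1994). The classical analysis linearizes a ratio and bounds a U-statistic (Hoeffding, 1948; Powell, Stock and Stoker, 1989), and we use both ideas. The difficulty here is that the covariates inside the kernel are estimated from the same data. Mammen, Rothe and Schienle (2012) handle such covariates with a twice differentiable kernel, an entropy bound on the first stage and empirical process arguments. Lee (2018), the closest work on rates apart from CTL, extends that method to partial means. Wu et al. (2026) fit the first stage on an independent sample and expand the kernel. These methods give finer expansions than a rate theorem requires.

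For AIPW, the closest earlier result is Theorem 1 in the arXiv version of Colangelo and Lee (2025). The splitting of the error into two linear terms and a product is standard in cross-fitting (Chernozhukov et al., 2018; Chernozhukov, Newey and Singh, 2023), and we keep it. Conditioning on the covariates is also familiar from binary treatments; see Farrell (2015).

We make three simplifications. First, we dominate every admissible perturbation of the kernel by one fixed function, after which the first stage disappears from the proof. This is a single bracket in the sense of van der Vaart and Wellner (1996). It needs only a kernel of bounded variation, a condition that goes back to Nadaraya (1965). Second, we write the three IPW and OR estimators as one weighted average of ratios and prove their rates together. Third, we bound the AIPW remainder, bias and variance at once, by the nuisance errors at the sample points. The envelope argument already controls these errors, so no uniform convergence theory is needed to verify the rate conditions of the expansion.

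CTL list their regularity conditions in a supplement that was not available to us, so we could not match those conditions clause by clause. We state every condition we use and relate it to the customary ones. The rate and bandwidth hypotheses displayed in their five theorems are all kept or weakened.

Section 2 gives the setting. Section 3 treats IPW and OR, Section 4 treats AIPW, and Section 5 discusses scope. All proofs are in the Supplementary Materials that follow.

## 2 Dose-Response Curve and Regularity Conditions

### 2.1 Adjustment for a Sufficient Confounder

Let $(Y_i,T_i,X_i)$, $i=1,\dots,n$, be i.i.d. copies of $(Y,T,X)$, where $Y=Y(T)$ and $T$ lies in a compact set $\Omega_T\subset\mathbb R$. Let $Z=z(X)$ take values in $\Omega_Z\subset\mathbb R^d$, and write
$$
\pi(u,z)=f_{T|Z}(u\mid z),\qquad w=1/\pi,\qquad m(u,z)=E(Y\mid T=u,Z=z).
$$
CTL call $Z$ *balancing* if $T\perp X\mid Z$, and *prognostic-balancing* if $(Y,T)\perp X\mid Z$. In either case, ignorability given $X$ makes the law of $T$ given $\{Y(t),X\}$ depend only on $Z$. Hence ignorability holds given $Z$. With consistency and positivity, the usual adjustment formula gives
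$$
\mu(t):=E\{Y(t)\}=E\{m(t,Z)\}. \tag{2.1}
$$
We assume (2.1) throughout, and potential outcomes play no further role.

About the GSIR estimates $\hat Z_i=\hat z(X_i)$ we use only
$$
\max_{i\le n}\|\hat Z_i-Z_i\|=O_p(r_n), \tag{2.2}
$$
which follows from the uniform rate assumed by CTL. The $\hat Z_i$ may depend on the data in any way.

### 2.2 Regularity Conditions

Fix $t$ and an interval $\mathcal U=[t-2\epsilon,t+2\epsilon]\subset\Omega_T$ with $\epsilon>0$. The letters $c$ and $C$ denote positive constants. Put $K_h(x)=h^{-1}K_T(x/h)$ and $K_b(v)=b^{-d}\prod_{k=1}^dK_Z(v_k/b)$. A kernel $K$ has *order* $k$ if $\int(1+|x|^k)|K|<\infty$, $\int K=1$, and $\int x^jK=0$ for $1\le j<k$.

**Assumption 1 (Boundedness).** On $\Omega_T\times\Omega_Z$, we have $c\le\pi\le C$ and $E(Y^2\mid T,Z)\le C$.

**Assumption 2 (Smoothing in the treatment).** $K_T$ is bounded and of order $q$. The functions $\pi$ and $m\pi$ have $q$ derivatives in $u$, all bounded on $\mathcal U\times\Omega_Z$.

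These are the only regularity conditions needed for the AIPW expansions. Kernel smoothing in $Z$ requires one more. Let $f=\pi f_Z$ be the density of $(T,Z)$. For $\theta\in\{m,w\}$, set
$$
\phi_{u,z}(v)=f(u,z+v)\{\theta(u,z+v)-\theta(u,z)\},
$$
read as zero when $z+v\notin\Omega_Z$.

**Assumption 3 (Smoothing in the confounder).**

(a) $f_Z\le C$, and $K_Z$ is of order $s$ and of bounded variation.

(b) For small $h$ and $b$, $E\{K_h(T-u)K_b(Z-z)\}\ge c$ on $\Omega_T\times\Omega_Z$.

(c) There are polynomials $P_{u,z}$ of degree less than $s$ such that $E|\phi_{u,Z}(v)-P_{u,Z}(v)|\le C\|v\|^s$ for all $u\in\mathcal U$ and $v\in\mathbb R^d$.

Any kernel with an integrable derivative has bounded variation. In place of (b) and (c), it is customary to assume that $f$ is smooth and bounded away from zero, to assume that $f_Z$, $f$ and $mf$ have bounded $z$-derivatives up to order $s$, and to disregard the edge of the support. Then (b) holds because the expectation tends uniformly to $f(u,z)$. Part (c) is Taylor's theorem, even uniformly in $z$, because $\theta f$ equals $mf$ or $f_Z$.

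Our formulation also allows the edge to be taken into account. Suppose that $\Omega_T$ is an interval, $\Omega_Z$ is a convex body, the bounds above hold on the support only, and the kernels are Gaussian. A fixed fraction of the kernel mass stays in the support, which gives (b). The Taylor remainder is at most $C\|v\|^2+C\|v\|1\{Z+v\notin\Omega_Z\}$. The last event has probability $O(\|v\|)$, which gives (c) with $s=2$.

## 3 Convergence Rate of the IPW and OR Estimators

### 3.1 GSIR-IPW and GSIR-OR Estimators

The kernel estimators of $m$ and $w$ are
$$
\hat m(u,z)=\frac{\sum_jY_jK_h(T_j-u)K_b(\hat Z_j-z)}{\sum_jK_h(T_j-u)K_b(\hat Z_j-z)},\qquad
\hat w(u,z)=\frac{\sum_jK_b(\hat Z_j-z)}{\sum_jK_h(T_j-u)K_b(\hat Z_j-z)}. \tag{3.1}
$$
CTL study two versions of each weighted estimator. Set $\tau_i=t$ for version $(t)$ and $\tau_i=T_i$ for version $(T)$. Their estimators are
$$
\hat\mu_{\rm OR}=\frac1n\sum_{i=1}^n\hat m(t,\hat Z_i),\qquad
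\hat\mu_{\rm IPW}=\frac1n\sum_{i=1}^nY_iK_h(T_i-t)\,\hat w(\tau_i,\hat Z_i).
$$

**Theorem 3.1.** *Suppose that Assumptions 1–3 and (2.2) hold, and that $h$, $b$, $r_n/b$ and $\log n/(nhb^d)$ tend to zero. Then the OR estimator and both IPW estimators satisfy $\hat\mu-\mu(t)=O_p(s_n^*)$, where*
$$
s_n^*=(nh)^{-1/2}+h^q+b^s+\frac{r_n}{b}+\frac1{nhb^d}.
$$

### 3.2 Comparison with the Earlier Rate

With $\ell=\log(1/b)+\log(1/h)$, the rate of CTL is
$$
s_n=(nh)^{-1/2}+h^q+b^s+\frac{r_n}{b}+\frac{\log n}{nhb^d}+\frac{r_n^2}{hb^{d+2}}
+\frac{r_n}{b}\left\{\frac{\ell}{nhb^d}+\Big(\frac{\ell}{nhb^d}\Big)^{1/2}\right\}.
$$
Their hypothesis $s_n\to0$ implies our bandwidth conditions, and $s_n^*\le s_n$ for large $n$. Thus Theorem 3.1 gives the conclusions of their Theorems 4.1, 4.2 and 4.4. The last three terms of $s_n$ have the form produced by a second-order expansion of the kernel and a uniform deviation bound for its derivative. Our proof has neither step.

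If $r_n\asymp n^{-\delta}$, the choices $h=n^{-\alpha/q}$ and $b=n^{-\alpha/s}$ give $s_n^*=O(n^{-\alpha})$ with
$$
\alpha=\min\left\{\frac q{2q+1},\ \frac{s\delta}{s+1},\ \frac{sq}{sq+dq+s}\right\}.
$$
This drops one of the four constraints in their Theorem 4.3. For $q=s=d=2$ and $\delta=1/3$, the exponent improves from $4/21$ to $2/9$.

## 4 Asymptotic Analysis of the AIPW Estimators

### 4.1 Cross-Fitted GSIR-AIPW Estimators

In this section $Z$ is prognostic-balancing. Split the indices, independently of the data, into a fixed number of equal folds $I_1,\dots,I_L$. Let $\hat z_l$, $\hat m_l$ and $\hat w_l$ be any estimators computed from the observations $\mathcal T_l$ outside $I_l$, and put $\hat Z_{li}=\hat z_l(X_i)$. The estimator and its oracle summands are
$$
\hat\mu_{\rm AIPW}=\frac1n\sum_{l=1}^L\sum_{i\in I_l}\Big[\hat m_l(t,\hat Z_{li})+K_h(T_i-t)\,\hat w_l(\tau_i,\hat Z_{li})\{Y_i-\hat m_l(\tau_i,\hat Z_{li})\}\Big],
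$$
$$
\psi_i=m(t,Z_i)+K_h(T_i-t)\,w(\tau_i,Z_i)\{Y_i-m(\tau_i,Z_i)\}.
$$
Superscripts $(t)$ and $(T)$ indicate the version. The nuisance errors are
$$
a_l(u,x)=\hat m_l\{u,\hat z_l(x)\}-m\{u,z(x)\},\qquad
e_l(u,x)=\hat w_l\{u,\hat z_l(x)\}-w\{u,z(x)\}.
$$
We measure them by $\|g\|_l^2=|I_l|^{-1}\sum_{i\in I_l}g(t,X_i)^2$. This norm is at most the supremum norm used by CTL.

### 4.2 Expansion and Limit Distribution

**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold, $h\to0$ and $nh\to\infty$. If $\|a_l\|_l=O_p(u_n)$ and $\|e_l\|_l=O_p(v_n)$ for each $l$, then*
$$
\hat\mu^{(t)}_{\rm AIPW}=\frac1n\sum_{i=1}^n\psi_i^{(t)}+O_p\big[(u_n+v_n)\{(nh)^{-1/2}+h^q\}+u_nv_n\big].
$$
*In particular, suppose that*
$$
u_n+v_n\to0,\qquad (nh)^{1/2}u_nv_n\to0,\qquad (nh)^{1/2}h^q(u_n+v_n)\to0. \tag{4.1}
$$
*Then the estimator is consistent, and*
$$
(nh)^{1/2}\{\hat\mu^{(t)}_{\rm AIPW}-\mu(t)\}=(h/n)^{1/2}\sum_{i=1}^n\{\psi_i^{(t)}-\mu(t)\}+o_p(1).
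$$

Conditions (4.1) and the last display are those of Theorem 6.1 in CTL. The next result gives their Theorem 6.2, with the same bias term
$$
C_t=\frac1L\sum_{l=1}^LE\{a_l(t,X)-K_h(T-t)w(T,Z)a_l(T,X)\mid\mathcal T_l\}.
$$

**Theorem 4.2.** *Suppose that Assumptions 1 and 2 hold, $h\to0$ and $nh\to\infty$. If $\|a_l\|_\infty=O_p(u_n)$ and $\|e_l\|_\infty=O_p(v_n)$ for each $l$, then*
$$
\hat\mu^{(T)}_{\rm AIPW}=\frac1n\sum_{i=1}^n\psi_i^{(T)}+C_t+O_p\{(u_n+v_n)(nh)^{-1/2}+u_nv_n\}.
$$
*Under the first two conditions in (4.1), the estimator is consistent and the remainder is $o_p\{(nh)^{-1/2}\}$.*

For the limit laws, let $\sigma^2(u,z)={\rm var}(Y\mid T=u,Z=z)$ and define
$$
V_t=E\{(w\sigma^2)(t,Z)\}\int K_T^2,\qquad
B_t=\frac{\int x^qK_T(x)\,dx}{q!}\,E\big[\{w\,\partial_u^q(m\pi)-wm\,\partial_u^q\pi\}(t,Z)\big].
$$

**Corollary 4.1.** *In Theorems 4.1 and 4.2, suppose also that (4.1) holds, $E(|Y|^3\mid T,Z)\le C$, and each $\sigma^2(\cdot,z)$ is continuous at $t$. Then both*
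$$
(nh)^{1/2}\{\hat\mu^{(t)}_{\rm AIPW}-E\psi_1^{(t)}\}\quad\text{and}\quad(nh)^{1/2}\{\hat\mu^{(T)}_{\rm AIPW}-\mu(t)-C_t\}
$$
*converge in law to $N(0,V_t)$. Moreover, $E\psi_1^{(t)}=\mu(t)+h^qB_t+o(h^q)$. The last error is $O(h^{q+1})$ if the $q$th derivatives in Assumption 2 are uniformly Lipschitz in $u$ and $\int|x|^{q+1}|K_T|<\infty$.*

Version $(t)$ may therefore be centered at $\mu(t)+h^qB_t$ when $nh^{2q+1}=O(1)$, which covers the bandwidth recommended by CTL. In the Lipschitz case, $nh^{2q+3}\to0$ suffices.

### 4.3 Rate Conditions for Kernel Nuisance Estimators

CTL verify (4.1) through a uniform convergence result, their Lemma 6.1. Theorem 4.1 needs only the errors at the sample points, and the proof of Theorem 3.1 already bounds those.

**Corollary 4.2.** *Let $\hat m_l$ and $\hat w_l$ be given by (3.1), with covariates $\hat Z_{lj}$, bandwidths $\tilde h$ and $b$, and sums over a prespecified set of at least $cn$ indices outside $I_l$. Suppose that the hypotheses of Theorem 3.1 hold for $\hat z_l$, $\tilde h$ and $b$. Suppose also that Assumption 3(c) holds with the root mean square in place of the mean absolute value. Then Theorem 4.1 applies with*
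$$
u_n=v_n=r_n/b+b^s+\tilde h^q+(n\tilde hb^d)^{-1/2}.
$$

The same observations may be used to fit $\hat z_l$ and the nuisance functions, so the second sample split in CTL is not needed for this result.

## 5 Discussion

Two restrictions in our statements cannot be dropped. First, $t$ must be interior. Take $T$ uniform on $[-1,1]$ and independent of $X$, a symmetric kernel, and $t=1$. Let $\hat z_l=z$, $\hat w_l=w$, $\hat m_l=m+1/\log n$ and $h=n^{-1/(2q+1)}$. Then (4.1) holds, but the remainder in Theorem 4.1 is $\{1/2+o_p(1)\}/\log n$.

Second, centering at $\mu(t)+h^qB_t$ requires an upper bound on $h$, which Corollary 6.1 of CTL does not display. Take the same $T$, exact nuisance functions, $m(u,z)=u^4$ and $t=0$. Let $K_T$ be a bounded symmetric density with compact support. Then $q=2$ and $B_t=0$, while the bias is $h^4\int x^4K_T$. That centering fails when $nh^9\to\infty$.

For $s>2$, Assumption 3(c) restricts $m$ and $\pi$ near the edge of $\Omega_Z$, reflecting the boundary bias of local constant smoothers. In the proof of Theorem 3.1, smoothness enters only in the final, deterministic step. The stochastic error is $O_p\{(nh)^{-1/2}+r_n/b+(nhb^d)^{-1}\}$ without it.

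Finally, no property of GSIR other than (2.2) is used. The results hold for any dimension reduction method with such a rate.

## Supplementary Materials

### A Two Kernel Lemmas

**Lemma A.1.** *Under Assumptions 1 and 2, uniformly in $Z$ and $u$,*
$$
E\{(1+Y^2)|K_h(T-u)|^k\mid Z\}\le Ch^{1-k},\qquad k=1,2,\quad u\in\mathbb R, \tag{A.1}
$$
$$
\int_{\Omega_T}K_h(x-u)g(x,Z)\,dx=g(u,Z)+O(h^q),\qquad g\in\{\pi,m\pi,m\},\quad|u-t|\le\epsilon. \tag{A.2}
$$

For $g=\pi$ and $g=m\pi$, the integral in (A.2) is $E\{K_h(T-u)\mid Z\}$ and $E\{YK_h(T-u)\mid Z\}$, respectively.

*Proof.* The left side of (A.1) is at most $C\int|K_h|^k$. For (A.2), extend $g$ by zero outside $\Omega_T$. It differs from its Taylor polynomial of degree $q-1$ at $u$ by at most $C|x-u|^q$. This holds by Taylor's theorem for $|x-u|\le\epsilon$, and by boundedness of $g$ elsewhere. Integrate against $K_h(x-u)$. ∎

**Lemma A.2 (Envelope).** *Let $K_Z$ be integrable and of bounded variation, and put $K(v)=\prod_kK_Z(v_k)$. For each $0\le\rho\le1$ there is a function $\omega$ with $0\le\omega\le C$ and $\int\omega\le C\rho$ such that*
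$$
|K(v+v')-K(v)|\le\omega(v)\qquad\text{whenever }\|v'\|\le\rho.
$$

*Proof.* Let $F(x)$ be the variation of $K_Z$ on $(-\infty,x]$, and put $\nu(x)=F(x+\rho)-F(x-\rho)$. Then $|K_Z(x+x')-K_Z(x)|\le\nu(x)$ for $|x'|\le\rho$, and $\int\nu\le2\rho F(\infty)$. Take
$$
\omega(v)=\prod_k\{|K_Z(v_k)|+\nu(v_k)\}-\prod_k|K_Z(v_k)|.
$$
Expanding the products gives the required inequality. The function $\omega$ is bounded, and $\int\omega\le\{\|K_Z\|_1+2\rho F(\infty)\}^d-\|K_Z\|_1^d\le C\rho$. ∎

### B Proof of Theorem 3.1

Put $B_{ij}=K_h(T_j-\tau_i)$, $\kappa_{ij}=K_b(Z_j-Z_i)$ and $\hat\kappa_{ij}=K_b(\hat Z_j-\hat Z_i)$. Each of the three estimators has the form
$$
\hat\mu=\frac1n\sum_iW_i\hat\theta_i,\qquad\hat\theta_i=\frac{\sum_jA_j\hat\kappa_{ij}}{\sum_jB_{ij}\hat\kappa_{ij}},
$$
with the following choices.

| | $W_i$ | $A_j$ | $\tau_i$ | $\theta$ |
|---|---|---|---|---|
| OR | $1$ | $Y_jK_h(T_j-t)$ | $t$ | $m$ |
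| IPW | $Y_iK_h(T_i-t)$ | $1$ | $t$ or $T_i$ | $w$ |

Let $E_i$ denote expectation given $O_i=(Y_i,T_i,Z_i)$. For $j\ne i$, define
$$
D_i=E_i(B_{ij}\kappa_{ij}),\qquad\bar\theta_i=E_i(A_j\kappa_{ij})/D_i.
$$
Assumption 3(a, b) and (A.1) give $D_i\ge c$ and $|\bar\theta_i|\le C$. Put $G_{ij}=A_j-\bar\theta_iB_{ij}$, so that $E_i(G_{ij}\kappa_{ij})=0$ for $j\neq i$. By (A.1), for $j\neq i$ and $k=1,2$,
$$
E(|W_i|^k\mid Z_i)\le Ch^{1-k},\qquad E(|B_{ij}|^k+|G_{ij}|^k\mid O_i,Z_j)\le Ch^{1-k}. \tag{B.1}
$$

**Step 1: Removing the first stage and the random denominator.** By (2.2), it suffices to fix $M$ and prove the bound on the event $\mathcal E=\{\max_i\|\hat Z_i-Z_i\|\le Mr_n\}$. Put $\rho=2Mr_n/b$ and $\lambda=(nhb^d)^{-1}$; both tend to zero. On $\mathcal E$, Lemma A.2 gives
$$
|\hat\kappa_{ij}-\kappa_{ij}|\le\omega_{ij}:=b^{-d}\omega\{(Z_j-Z_i)/b\}.
$$
Integrating over $Z_j$ with (B.1) and $f_Z\le C$, we obtain
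$$
E_i\{(|B_{ij}|+|G_{ij}|)\omega_{ij}\}\le C\rho,\qquad
E_i\{(B_{ij}^2+G_{ij}^2)(\kappa_{ij}^2+\omega_{ij}^2)\}\le Cn\lambda. \tag{B.2}
$$

Write $\hat\theta_i-\bar\theta_i=\hat N_i/\hat D_i$, where
$$
\hat N_i=\frac1{n-1}\sum_{j=1}^nG_{ij}\hat\kappa_{ij},\qquad \hat D_i=\frac1{n-1}\sum_{j=1}^nB_{ij}\hat\kappa_{ij}.
$$
Let ${\rm av}_j$ be the average over $j\ne i$, and put $N_i={\rm av}_j\,G_{ij}\kappa_{ij}$. On $\mathcal E$,
$$
\begin{aligned}
|\hat N_i-N_i|&\le R_i:={\rm av}_j|G_{ij}|\omega_{ij}+C(1+|Y_i|)\lambda,\\
|\hat D_i-D_i|&\le S_i:=|{\rm av}_jB_{ij}\kappa_{ij}-D_i|+{\rm av}_j|B_{ij}|\omega_{ij}+C\lambda,
\end{aligned}
$$
where the multiples of $\lambda$ bound the terms with $j=i$.

The variables $N_i$, $R_i$ and $S_i$ do not involve $\hat z$. Given $O_i$, each average in them has i.i.d. terms, so (B.2) yields
$$
E_iR_i\le C\rho+C(1+|Y_i|)\lambda,\qquad E_i(N_i^2+S_i^2)\le C(\lambda+\rho^2). \tag{B.3}
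$$

We use Bernstein's inequality in the following form (Boucheron, Lugosi and Massart, 2013, Chapter 2). If $\bar\xi$ is the mean of $N$ i.i.d. variables with $|\xi|\le\Lambda$ and $E\xi^2\le\Lambda$, then for $x>0$,
$$
P(|\bar\xi-E\xi|>x)\le2\exp[-Nx^2/\{2\Lambda(1+x)\}].
$$
Apply it, given $O_i$, to the two averages in $S_i$, with $\Lambda=Cn\lambda$ and $x=c/8$. A union bound over $i$ gives, for large $n$,
$$
P(\max_iS_i>c/2)\le4n\exp\{-1/(C\lambda)\}\to0,
$$
because $\lambda\log n\to0$. On $\mathcal E\cap\{\max_iS_i\le c/2\}$ we have $\hat D_i\ge c/2$ for every $i$, and hence
$$
|\hat\theta_i-\bar\theta_i-N_i/D_i|\le C(R_i+|N_i|S_i). \tag{B.4}
$$

By (A.1), $E\{|W_i|(1+|Y_i|)\}\le C$. So by (B.3), the right side of (B.4) multiplied by $|W_i|$ has mean $O(\rho+\lambda)$. Markov's inequality now gives, on $\mathcal E$,
$$
\hat\mu=\frac1n\sum_iW_i\bar\theta_i+U_n+O_p(\rho+\lambda),
$$
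where
$$
U_n=\frac1{n(n-1)}\sum_{i\ne j}H_{ij},\qquad H_{ij}=W_iG_{ij}\kappa_{ij}/D_i.
$$

**Step 2: Variance.** The terms $W_i\bar\theta_i$ are i.i.d. with second moment $O(1/h)$. Their average is therefore $E(W_1\bar\theta_1)+O_p\{(nh)^{-1/2}\}$.

Since $E_iH_{ij}=0$, the expectation $E(H_{ij}H_{i'j'})$ vanishes unless $j=j'$ or $(i',j')=(j,i)$. Counting these pairs gives
$$
EU_n^2\le\frac1nE\{(E_jH_{ij})^2\}+\frac2{n(n-1)}EH_{ij}^2.
$$
By (B.1) and (B.2), $EH_{ij}^2\le Cn\lambda/h$. By the Cauchy–Schwarz inequality,
$$
(E_jH_{ij})^2\le C\,E_j|W_i\kappa_{ij}|\cdot E_j(|W_i\kappa_{ij}|G_{ij}^2).
$$
By (B.1), the first factor is bounded and the second has mean $O(1/h)$. Thus $EU_n^2\le C/(nh)$.

**Step 3: Bias.** It remains to show that $E(W_i\bar\theta_i)=\mu(t)+O(h^q+b^s)$. Put $\theta_i=\theta(\tau_i,Z_i)$, which is bounded. For OR, $E(W_i\theta_i)=\mu(t)$. For IPW, $E(W_i\theta_i)=\mu(t)+O(h^q)$ by (A.2), with $g=m\pi$ in version $(t)$ and $g=m$ in version $(T)$.

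If $|\tau_i-t|\le\epsilon$, conditioning on $Z_j$ and applying (A.2) gives
$$
D_i(\bar\theta_i-\theta_i)=E_i\{(A_j-\theta_iB_{ij})\kappa_{ij}\}=\beta(\tau_i,Z_i)+O(h^q), \tag{B.5}
$$
where $\beta(u,z)=\int K_b(v)\phi_{u,z}(v)\,dv$. Taking $v=0$ in Assumption 3(c) shows that $P_{u,Z}(0)=0$ almost surely. Hence $\int K_bP_{u,Z}=0$, and for $u\in\mathcal U$,
$$
E|\beta(u,Z)|\le C\int|K_b(v)|\,\|v\|^s\,dv\le Cb^s.
$$
When $\tau_i=t$, this and (B.1) give $E|W_i(\bar\theta_i-\theta_i)|\le C(h^q+b^s)$. When $\tau_i=T_i$, the same expectation is at most
$$
C\int_{|u-t|\le\epsilon}|K_h(u-t)|\{E|\beta(u,Z)|+h^q\}\,du+C\int_{|x|>\epsilon/h}|K_T(x)|\,dx\le C(h^q+b^s).
$$
This completes the proof. ∎

### C Proofs of Theorems 4.1 and 4.2

Since $L$ is fixed, it suffices to treat one fold. Write ${\rm av}$ for the average over $i\in I_l$, and put $K_i=K_h(T_i-t)$. Let $m_i,w_i$ be the values of $m,w$ at $(\tau_i,Z_i)$, and let $a_i,e_i$ be the values of $a_l,e_l$ at $(\tau_i,X_i)$. The $i$th summand of the estimator minus $\psi_i$ is
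$$
\Delta_i=\{a_l(t,X_i)-a_iw_iK_i\}+e_iK_i(Y_i-m_i)-a_ie_iK_i. \tag{C.1}
$$
Because $(Y,T)\perp X\mid Z$, Lemma A.1 remains valid when we condition on $X$.

*Proof of Theorem 4.1.* Here the first term of (C.1) is $a_i(1-w_iK_i)$. Condition on $\mathcal G=\sigma(\mathcal T_l;\,X_i,\ i\in I_l)$, which makes $a_i$ and $e_i$ constants. The variables $\xi_i=1-w_iK_i$ are then independent. By Lemma A.1 they have mean $O(h^q)$ and second moment $O(1/h)$. Adding squared mean and variance gives
$$
E\{({\rm av}\,a_i\xi_i)^2\mid\mathcal G\}\le C\|a_l\|_l^2\{h^{2q}+(nh)^{-1}\}.
$$
The variables $K_i(Y_i-m_i)$ have the same properties, so the second term obeys this bound with $\|e_l\|_l$. For the third, (A.1) and the Cauchy–Schwarz inequality give $E({\rm av}|a_ie_iK_i|\mid\mathcal G)\le C\|a_l\|_l\|e_l\|_l$. Therefore $E(|{\rm av}\,\Delta_i|\mid\mathcal G)\le C\Gamma$, where
$$
\Gamma=(\|a_l\|_l+\|e_l\|_l)\{h^q+(nh)^{-1/2}\}+\|a_l\|_l\|e_l\|_l.
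$$
As $\Gamma$ is $\mathcal G$-measurable, $P(|{\rm av}\,\Delta_i|>M\Gamma)\le C/M$ for every $M>0$. This proves the expansion. Consistency follows because $\psi_i^{(t)}$ has mean $\mu(t)+O(h^q)$ and variance $O(1/h)$. ∎

*Proof of Theorem 4.2.* Condition on $\mathcal T_l$ only, so that the $\Delta_i$ are i.i.d. The mean of the first term of (C.1) is the $l$th summand in the definition of $C_t$. The second term has mean zero, since $E(Y\mid T,X)=m(T,Z)$. By (A.1), these two terms have second moments at most $C(\|a_l\|_\infty+\|e_l\|_\infty)^2/h$, and the third has absolute mean at most $C\|a_l\|_\infty\|e_l\|_\infty$. Markov's inequality gives the expansion as before. Consistency follows because $C_t=O_p(u_n)$, and $\psi_i^{(T)}$ has mean $\mu(t)$ and variance $O(1/h)$. ∎

### D Proofs of the Corollaries

*Proof of Corollary 4.1.* In either version, $h\,{\rm var}(\psi_1)=\int K_T^2(x)\gamma(t+hx)\,dx+O(h)$, where
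$$
\gamma(u)=E\Big(\pi(u,Z)\,w(\tau,Z)^2\big[\sigma^2(u,Z)+\{m(u,Z)-m(\tau,Z)\}^2\big]\Big).
$$
Here $\tau=t$ or $\tau=u$ according to the version, and $\gamma=0$ outside $\Omega_T$. The function $\gamma$ is bounded and continuous at $t$, so $h\,{\rm var}(\psi_1)\to V_t$. Also $E|\psi_1|^3\le Ch^{-2}$, so
$$
n(h/n)^{3/2}E|\psi_1-E\psi_1|^3\le C(nh)^{-1/2}\to0.
$$
Lyapunov's central limit theorem and Theorems 4.1 and 4.2 give both limits.

For the bias, put $g(u,z)=\pi(u,z)\{m(u,z)-m(t,z)\}$, extended by zero outside $\Omega_T$. Then
$$
E\psi_1^{(t)}-\mu(t)=E\Big\{w(t,Z)\int K_T(x)g(t+hx,Z)\,dx\Big\}.
$$
Subtract the Taylor polynomial of $g$ of degree $q-1$ at $t$, which integrates to $g(t,Z)=0$. The remainder divided by $h^q$ is bounded by $C|x|^q$ and tends to $x^q\partial_u^qg(t,Z)/q!$. Dominated convergence gives $h^qB_t+o(h^q)$. In the Lipschitz case, the remainder after the term of degree $q$ is at most $C|hx|^{q+1}$, which gives the last claim. ∎

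*Proof of Corollary 4.2.* Run Step 1 of Section B for $\theta=m$ and for $\theta=w$, with $\tilde h$ in place of $h$ and $\tau_i=t$. Let $i$ range over $I_l$ and $j$ over the training indices. There is now no term with $j=i$, so (B.2) gives $E(N_i^2+R_i^2)\le C(\lambda+\rho^2)$. On the event used for (B.4), $|\hat\theta_i-\bar\theta_i|\le C(|N_i|+R_i)$. By (B.5) and Minkowski's integral inequality, $E(\bar\theta_i-\theta_i)^2\le C(\tilde h^{2q}+b^{2s})$. Average over $I_l$ and apply Markov's inequality. ∎
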